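# Keeping the Soup: Near-Tight Memory Lower Bounds for Mining Interesting Subgroups from Polynomially Many Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** MiSoSouP approximates the most interesting subgroups of a dataset by storing a random sample and mining it. For conjunctions of at most $c$ conditions on $z$ Boolean attributes, and error $\varepsilon$ in weighted relative accuracy, the sample occupies $O(zc\log(2z/c)/\varepsilon^2)$ bits. We prove that nearly all of this memory is necessary, even for finding a single subgroup. Fix $\eta\in(0,1)$ and $C\ge1$. Let $z$, $c\le z$ and $1/\varepsilon\le z^C$ exceed suitable constants. If an algorithm makes $P$ passes over at most $z^C$ random transactions using $M\ge z$ bits, and finds an $\varepsilon$-optimal subgroup with probability $2/3$ on every dataset, then $PM\ge z^{1-\eta}c/\varepsilon^2$. The bound is unconditional and holds for the three standard quality measures. It also applies to improper agnostic learning of conjunctions. For $c\ge z^\eta$ it persists up to $z^{\Omega(\log(1/\varepsilon))}$ transactions.

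CCS Concepts: • **Information systems → Data mining**; • **Theory of computation → Sketching and sampling**; **Streaming models**.

Additional Key Words and Phrases: Pattern Mining, Memory–Sample Tradeoffs

## 1 INTRODUCTION

*Subgroup discovery* [1, 12, 20] looks for simply described parts of a dataset in which a target attribute behaves unusually. A *quality* measure balances the size of such a part against the deviation of the target inside it. On large datasets it is natural to work with randomly drawn transactions. Riondato and Vandin [18] made this approach rigorous with MiSoSouP. For conjunctions of at most $c$ equality conditions on $z$ attributes, $O(c\log(2z/c)/\varepsilon^2)$ transactions determine the weighted relative accuracy of every subgroup to within $\varepsilon$.

This bounds how much data must be *read*. It leaves open how much must be *kept*. MiSoSouP keeps every attribute of every sampled transaction. For unrestricted conjunctions on Boolean attributes this is about $z^2/\varepsilon^2$ bits, while the best subgroup can be written in $O(z)$ bits. Sampling is used precisely when transactions are plentiful, so one may hope to trade data for memory. An algorithm could read a much larger sample, examine a few attributes at a time, discard candidates progressively [19], or scan the data again.

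We show that in the worst case these strategies save very little, unless the number of passes is large or the number of transactions is superpolynomial.

The difficulty is particular to conjunctions. A subgroup covering an $\varepsilon$ fraction of the data can constrain at most $\log(1/\varepsilon)$ independent unbiased attributes. In our hard datasets, the attributes that make a transaction expensive to store therefore account for only a few conditions of the best subgroup. An algorithm can guess those conditions with non-negligible probability, and after a correct guess it needs far less memory. The proof must remove such lucky runs while preserving the sequential structure of the computation.

### 1.1 Contributions

Fix $\eta\in(0,1)$ and $C\geq 1$. The lower bounds below assume that $z$, $c\le z$ and $1/\varepsilon\le z^C$ exceed constants depending on $\eta$ and $C$, and that the memory $M$ is at least $z$ bits.

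- We prove that finding one $\varepsilon$-optimal subgroup in $P$ passes over at most $z^C$ sampled transactions requires $PM\ge z^{1-\eta}c/\varepsilon^2$ (Cor. 4.2). This holds for the $1/2$-, $1$- and $2$-quality. For the last two, the memory of MiSoSouP is thus within a factor $O(z^\eta\log z)$ of that of any such algorithm with constantly many passes.
- We prove the same bound for scanning a whole dataset in random order, when it has between $100z/\varepsilon^4$ and $z^C$ transactions. We also prove it for agnostic learning of conjunctions from $z^C$ examples with arbitrary hypotheses. For $c=z$, small constant $\varepsilon$ and constantly many passes, the bound is nearly quadratic.
- We show that below this threshold an algorithm fails to find even a set of inverse-polynomial quality (Thm. 4.1). For $c\ge z^\eta$, the limit $z^C$ on the number of transactions can be replaced by $z^{\gamma\log(1/\varepsilon)}$, where $\gamma=\gamma(\eta,C)>0$.
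- We introduce a way to remove the runs of a multi-pass algorithm that retain much information about a hidden parity of its input (Sect. 4.2). The remaining runs factor cheaply across every position of the stream, although the algorithm's memory is large.

## 2 RELATED WORK

Scheffer and Wrobel [19] introduced sequential sampling for subgroup discovery. Riondato and Vandin [18] pointed out gaps in that analysis and derived sample sizes from the pseudodimension. Both works give upper bounds on the number of transactions.

Liberty et al. [15] showed that a uniform sample is an essentially optimal *sketch* for estimating the frequencies of all itemsets of a given size. Their bound has the same form as ours and is sharper for their problem. It is proved by reconstructing a database from the answers to many queries. Our algorithms answer only one question, receive independent transactions, and may read them repeatedly.

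Brown, Bun and Smith [3] proved the closest results for random streams. For several classes with $d$-bit examples and $k$-bit hypotheses, including sparse DNFs, they showed that one pass over $N$ examples requires $\tilde\Omega(dk\cdot k/N)$ bits. They left multiple passes open. Our bound concerns single conjunctions, includes the factor $\varepsilon^{-2}$, allows multiple passes, and loses only $z^\eta$ over any fixed polynomial range of $N$. Tradeoffs for other statistical problems appear in [4, 6, 23].

Raz [17] proved that learning parities requires quadratic memory or exponentially many examples. Later work treats sparse parities [13], extractor matrices [9], constantly many passes [16], and noisy labels [7, 22]. The optimal dependence on the noise for parities is established in [21]. The usual reduction from sparse parities to conjunctions uses uniformly distributed attributes. It therefore involves at most $\log(1/\varepsilon)$ conditions and does not give a bound proportional to $c$.

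Our proof borrows several ideas. Lemma 3.4 is the Fourier argument of Forbes and Kelley [5], which builds on work of Haramaty, Lee and Viola [10]. The drift in Sect. 4.2.1 is that of a Doob transform, a discrete counterpart of the Föllmer drift [14]. The sum of its squares is a pathwise analogue of the information measure of Braverman, Garg and Woodruff [2], which is used for direct sums in [2, 3]. One block of our datasets is a planted noisy XOR instance, related to those studied under memory constraints in [8]. To our knowledge, the removal of runs in Sect. 4.2 and the resulting bound for conjunctions are new.

## 3 PRELIMINARIES

We write $[n]=\{1,\dots,n\}$ and $(a,b]=\{a+1,\dots,b\}$, and $\log$ denotes the binary logarithm. Table 1 lists the main symbols.

| Symbol | Description |
|---|---|
| $z,\ c$ | number of attributes, maximum number of conditions |
| $\mathsf q^{(p)}_{\mathcal D}(Y)$ | $p$-quality of $Y$ on the dataset $\mathcal D$ |
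| $n,\ P,\ M$ | stream length, number of passes, bits of memory |
| $m,\ w,\ J$ | groups, group size and secret of the dense block |
| $r,\ t,\ Q,\ \sigma$ | groups, slots per group, slot size and secret of the sparse block |
| $\theta$ | bias of the target |

*Table 1. Notation.*

### 3.1 Subgroup discovery

We follow the definitions of [18]. A *transaction* consists of a *description* in $\{\pm1\}^z$ and a *target* $T\in\{0,1\}$. We put $\tau=2T-1$. A *dataset* $\mathcal D$ is a finite bag of transactions, and $\mu(\mathcal D)$ is its mean target. The language $\mathcal L$ consists of the conjunctions of equality conditions on at most $c\le z$ attributes. Its members are the *subgroups*. We identify a subgroup with the set of descriptions that satisfy it.

For any set $Y$ of descriptions, the *generality* $\mathsf g_{\mathcal D}(Y)$ is the fraction of transactions with description in $Y$, and $\mu_{\mathcal D}(Y)$ is their mean target. For $p\in\{1/2,1,2\}$, the *$p$-quality* is
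$$\mathsf q^{(p)}_{\mathcal D}(Y)=\mathsf g_{\mathcal D}(Y)^p\,\bigl(\mu_{\mathcal D}(Y)-\mu(\mathcal D)\bigr).$$
It is zero when the generality is zero. If $\mu(\mathcal D)=1/2$, then for a random transaction
$$2\,\mathsf q^{(1)}_{\mathcal D}(Y)=\mathbb E[\tau\mathbf 1_Y]=\tfrac12-\Pr(T\ne\mathbf 1_Y).\tag{1}$$

*Definition 3.1.* A subgroup is *$\varepsilon$-optimal* if its $p$-quality is within $\varepsilon$ of the maximum over $\mathcal L$.

An $\varepsilon$-approximation to the top-$k$ subgroups [18, Def. 3.3] contains a best subgroup and estimates the qualities of its members to within $\varepsilon/4$. Its member with the largest estimate is therefore $\varepsilon$-optimal. Our lower bounds thus apply to $\varepsilon$-approximations for every $k\ge1$.

### 3.2 Algorithms with bounded memory

An *$(n,P,M)$-algorithm* reads a sequence of $n$ transactions $P$ times, always in the same order. Between transactions it keeps a state of $M$ bits. Each update is an arbitrary function of the state, the current transaction, the position, the pass number and a free random string. The output is a function of the final state and the random string. Running time is unrestricted. **We assume throughout that $M\ge z$**, which is the space needed for one description.

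In the *sampling setting*, the sequence consists of independent uniform draws from $\mathcal D$. In the *scanning setting*, it is $\mathcal D$ itself in uniformly random order. The algorithm has no other access to $\mathcal D$.

For $p\in\{1,2\}$ and constant failure probability, MiSoSouP works in the sampling setting with $P=1$ and $M=O(zc\log(2z/c)/\varepsilon^2)$ [18, Cor. 4.10 and Thms. 4.13, 4.16].

### 3.3 Probabilistic tools

The first tool follows by applying Hoeffding's lemma [11] conditionally, one index at a time.

**Lemma 3.2.** *Let $X_1,\dots,X_N\in\{\pm1\}$ be adapted to a filtration, with conditional means $\mu_j$ given the past. If $a_1,\dots,a_N$ are predictable, then*
$$\mathbb E\exp\Bigl(\sum_j a_j(X_j-\mu_j)-\tfrac12\sum_j a_j^2\Bigr)\le1 .$$

A random $s\in\{\pm1\}^n$ is *$k$-wise independent* if any $k$ or fewer of its coordinates are independent and uniform. A *$\rho$-noisy copy* of $s$ is obtained by multiplying its coordinates by independent signs of mean $\rho$.

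*Definition 3.3.* A function $G$ on $\{\pm1\}^n$ has *cut cost at most $\Gamma$* if for every $i\in[n]$ it can be written as
$$G(e)=\int A_\omega(e_1,\dots,e_i)\,B_\omega(e_{i+1},\dots,e_n)\,d\lambda(\omega),\qquad \int\|A_\omega\|_\infty\|B_\omega\|_\infty\,d|\lambda|\le\Gamma .$$
Here $A_\omega$ and $B_\omega$ are complex-valued, and $\lambda$ is a finite signed measure.

**Lemma 3.4** (after [5]). *Let $G$ have cut cost at most $\Gamma$, and let $\kappa\ge1$ be an integer. Let $e$ be a $\rho$-noisy copy of a $2\kappa$-wise independent $s$, with $0<\rho<1$. Then $\mathbb E\,G(e)$ is within $n\Gamma\rho^\kappa$ of the uniform average of $G$.*

PROOF. Expand $G$ in the characters $\prod_{j\in S}e_j$. The terms with $|S|<\kappa$ have total expectation equal to the uniform average. Group the other terms by the $\kappa$-th smallest element $i$ of $S$, and use the representation of $G$ for that $i$.

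The part of $A_\omega B_\omega$ belonging to group $i$ is $H_\omega B_\omega$, where $H_\omega$ collects the terms of $A_\omega$ with $|S|=\kappa$ and $i\in S$. Averaging over the noise gives
$$|\mathbb E[H_\omega B_\omega\mid s]|\le\rho^\kappa|H_\omega(s)|\,\|B_\omega\|_\infty .$$
By $2\kappa$-wise independence and Parseval's identity, $\mathbb E|H_\omega(s)|^2\le\|A_\omega\|_\infty^2$. Hence each of the at most $n$ groups contributes at most $\Gamma\rho^\kappa$ in absolute value. □

## 4 LOWER BOUNDS

We first state the main result and its consequences.

**Theorem 4.1.** *For all $\eta\in(0,1)$ and $C\ge1$ there are $\gamma,\varepsilon_0,c_0,z_0>0$ with the following property. Let $z\ge z_0$, $c\le z$ and $z^{-C}\le\varepsilon\le\varepsilon_0$. Assume that either*

*(a) $c\ge c_0$ and $n\le z^C$; or*

*(b) $c\ge z^\eta$ and $n\le z^{\gamma\log(1/\varepsilon)}$.*

*Consider an $(n,P,M)$-algorithm in the sampling setting that outputs an arbitrary set $Y$ of descriptions, with $M\ge z$ and*
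$$PM<z^{1-\eta}c/\varepsilon^2 .\tag{2}$$
*Then there is a dataset $\mathcal D$ with $\mu(\mathcal D)=1/2$ such that*

1. *some $Y^*\in\mathcal L$ has $\mathsf q^{(p)}_{\mathcal D}(Y^*)\ge3\varepsilon$ for all $p\in\{1/2,1,2\}$; and*
2. *$\Pr\bigl(\mathsf q^{(1)}_{\mathcal D}(Y)\ge z^{-2C}/2\bigr)<1/2$.*

**Corollary 4.2.** *Let $z,c,\varepsilon,n$ be as in Thm. 4.1, and let $p\in\{1/2,1,2\}$. Suppose that an $(n,P,M)$-algorithm with $M\ge z$ solves one of the following tasks with probability at least $2/3$ on every dataset:*

1. *finding an $\varepsilon$-optimal subgroup in the sampling setting;*
2. *finding an $\varepsilon$-optimal subgroup in the scanning setting, where $|\mathcal D|=n\ge100z/\varepsilon^4$;*
3. *finding, in the sampling setting, any classifier whose error is within $\varepsilon$ of that of the best conjunction in $\mathcal L$.*

*Then $PM\ge z^{1-\eta}c/\varepsilon^2$.*

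Section 4.1 constructs the datasets, and Sect. 4.2 proves the key indistinguishability statement. Sections 4.3 and 4.4 deduce the theorem and the corollary.

### 4.1 The hard datasets

*4.1.1 Construction.* A description has two independent blocks. Any remaining attributes are constant.

The *dense block* consists of independent uniform signs $\xi_{g,v}$ for $g\in[m]$ and $v\in[w]$. For $J\in[w]^m$, put $\chi_J(\xi)=\prod_g\xi_{g,J_g}$.

The *sparse block* has one attribute for each $(g,i,v)\in[r]\times[t]\times\mathbb F_2^d$. Put $Q=2^d$. For each $g\in[r]$, draw a *slot* $i_g\in[t]$ and a vector $u_g\in\mathbb F_2^d$, all independently and uniformly. Attribute $(g,i,v)$ equals $(-1)^{\langle u_g,v\rangle}$ if $i=i_g$, and $+1$ otherwise. Let $U\in(\mathbb F_2^d)^{r\times t}$ have entry $u_g$ at each position $(g,i_g)$ and zero elsewhere. The vector $U$ determines the sparse block.

Given secrets $\sigma\in(\mathbb F_2^d)^{r\times t}$ and $J\in[w]^m$, draw the target so that
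$$\mathbb E[\tau\mid U,\xi]=\theta\,(-1)^{\langle\sigma,U\rangle}\chi_J(\xi).\tag{3}$$
For rational $\theta\in(0,1)$, this is the law of a random transaction from a finite dataset $\mathcal D_{\sigma,J}$. Let $\mathcal D_0$ be the dataset obtained with $\theta=0$.

*4.1.2 Properties.* Each $\mathcal D_{\sigma,J}$ contains a good subgroup.

**Lemma 4.3.** *We have $\mu(\mathcal D_{\sigma,J})=1/2$. Some conjunction $Y^*$ of $rt+m$ conditions has $p$-quality at least $4^{-(r+m)}\theta/2$ for all $p\in\{1/2,1,2\}$.*

PROOF. The first claim holds because $\chi_J(\xi)$ is a uniform sign independent of $U$. Let $Y^*$ require the value $+1$ of all attributes $(g,i,\sigma_{g,i})$ and all attributes $\xi_{g,J_g}$. In each sparse group, only the condition on the drawn slot can fail, and it holds with probability at least $1/2$. So $Y^*$ has generality at least $2^{-(r+m)}$. On $Y^*$ the right side of (3) equals $\theta$, so the mean target there is $(1+\theta)/2$. □

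The signs contributed by the sparse block have bounded independence.

**Lemma 4.4.** *Let $R\ge1$ be an integer with $(2/Q)^r\le n^{-4R}$, where $n\ge2$. Put $\kappa=R\lceil t/Q\rceil$, and let $U_1,\dots,U_n$ be independent copies of $U$. With probability at least $1-2/n$ over these vectors, the signs $s_j=(-1)^{\langle\sigma,U_j\rangle}$ are $2\kappa$-wise independent for uniform $\sigma$.*

PROOF. It suffices that no nonempty set of at most $2\kappa$ of the vectors sums to zero. Fix a set of $k\le2\kappa$ indices and a group $g$. If these transactions use $D$ distinct slots of the group, their sum vanishes on that group with conditional probability $Q^{-D}$.

Expose the slots one at a time. The $i$-th repeats an earlier slot with probability at most $(i-1)/t$. This is at most $1/Q$ for $i\le k_0:=\lceil t/Q\rceil$. Hence $\mathbb E\,Q^{-D}\le(2/Q)^{\min(k,k_0)}$.

The groups are independent, so the whole sum vanishes with probability at most $n^{-4R\min(k,k_0)}\le n^{-2k}$. Finally, $\sum_{k\ge1}\binom nk n^{-2k}\le2/n$. □

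### 4.2 Indistinguishability from noise

Once $U_1,\dots,U_n$ are fixed, the remaining input is $x_j=(\xi^{(j)},\tau_j)\in\{\pm1\}^{mw+1}$ for $j\in[n]$. For $x=(\xi,\tau)$, define $y_J(x)=\tau\chi_J(\xi)$.

Under the *null law*, the $x_j$ are independent and uniform. Under the *planted law*, we draw a random $s\in\{\pm1\}^n$ and, independently, a uniform $J\in[w]^m$. We then draw the $x_j$ independently, with densities $1+\theta s_jy_J(x_j)$ relative to the uniform law. We write $\Pr_0$ and $\mathbb E_0$ for the null law.

**Theorem 4.5.** *Let $n\ge16$ be a power of two, and let $1\le K\le w\le n$ be integers with $(K/w)^m\le n^{-3}$. Let $s$ be $2\kappa$-wise independent, and let $0<\theta\le\rho<1$. Assume that*
$$h:=\frac{\kappa\ln(1/\rho)}{17\ln n}\ge1\qquad\text{and}\qquad \frac{PM}K+7m\ln n\le\frac{h\rho^2}{48\,\theta^2\ln n}.\tag{4}$$
*Then the acceptance probabilities of any $(n,P,M)$-algorithm under the planted and null laws differ by at most $1/n$.*

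By fixing the random string, we may assume that the algorithm is deterministic.

We split the noise into two stages. Put $\alpha=\theta/\rho\le1$. Given $J$ and $e\in\{\pm1\}^n$, let $\mathbb E_{x\mid e}$ denote expectation over independent $x_j$ with densities $1+\alpha e_jy_J(x_j)$. If $e$ is a $\rho$-noisy copy of $s$ and $J$ is uniform, then $x$ has the planted law. If $e$ is uniform, then $x$ has the null law for every $J$. In the latter case the $e_j$ are independent given $x$ and $J$, with means $\alpha y_J(x_j)$.

The proof assigns a score to each interval of the stream. Runs with small scores depend weakly on $e$ (Lemma 4.6), and under the null law large scores are rare (Lemma 4.7). Removing the runs with large scores leaves a function of small cut cost (Lemma 4.8), to which Lemma 3.4 applies.

*4.2.1 Drifts and scores.* Let $V_j$ be the $P$-tuple of states after position $j$, with one state per pass. There are $2^{PM}$ possible tuples. For an interval $I=(a,b]$, let $F_I(v,x)$ be the tuple reached by running each pass over $I$ from its component of $v$. Put
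$$\pi_I(v,v')=\Pr\nolimits_0\bigl(F_I(v,x)=v'\bigr).$$

Call $(v,v')$ *consistent* if the first component of $v$ is the initial state and each later component of $v$ equals the preceding component of $v'$. For each input $x$, the tuple $V_0$ is the unique $v$ for which $(v,F_{(0,n]}(v,x))$ is consistent.

Consequently, the event $\{V_a=v,\ V_b=v'\}$ is the intersection of $\{F_I(v,x)=v'\}$ with an event that depends only on inputs outside $I$. Under the null law, conditioned on $V_a=v$ and $V_b=v'$, the inputs in $I$ are therefore uniform subject to $F_I(v,x)=v'$. We call this conditional law the *bridge*.

Fix $I=(a,b]$, $v$ and $v'$. For $j\in I$, define the *drift*
$$\beta^J_j=\mathbb E_0\bigl[y_J(x_j)\ \big|\ x_{a+1},\dots,x_{j-1},\ F_I(v,x)=v'\bigr].$$
Set it to zero if the conditioning is impossible. The drift depends on the earlier inputs only through the current tuple $F_{(a,j-1]}(v,x)$. The *score* is
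$$S_I(v,v')=\alpha\sum_{j\in I}e_j\beta^J_j .$$
For an actual run we write $S_I=S_I(V_a,V_b)$. For fixed $J$, its $j$-th term is a function of $e_j$, $V_{j-1}$ and $V_b$.

For example, if $v'$ records all of $x_j$, then $|\beta_j^J|=1$ for every $J$. If it records only $y_{J_0}(x_j)$, the drift vanishes for every $J\ne J_0$.

**Lemma 4.6.** *For all $J,I,v,v'$ and every $e$,*
$$\mathbb E_{x\mid e}\bigl[\mathbf 1\{F_I(v,x)=v'\}\exp(-S_I(v,v'))\bigr]\le\pi_I(v,v').$$

PROOF. If $\pi_I(v,v')=0$, both sides vanish. Otherwise the left side equals $\pi_I(v,v')$ times the expectation under the bridge of
$$\prod_{j\in I}\bigl(1+\alpha e_jy_J(x_j)\bigr)\exp(-\alpha e_j\beta^J_j).$$
Each factor is nonnegative. Its conditional mean given the earlier inputs is $(1+\alpha e_j\beta_j^J)\exp(-\alpha e_j\beta^J_j)\le1$. □

*4.2.2 Large scores are rare.* The next lemma produces the factors $K$ and $\theta^{-2}$ in the memory bound.

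**Lemma 4.7.** *Let $J$ and $e$ be independent and uniform, and draw $x$ given them as above. For every interval $I$, we have $\Pr(|S_I|>2h)\le6n^{-3}$.*

PROOF. Here $x$ has the null law and is independent of $J$. Each pair $(v,v')$ occurs as $(V_a,V_b)$ with probability at most $\pi_I(v,v')$. So, except with probability $n^{-3}$, the pair that occurs satisfies
$$\pi_I(v,v')\ge2^{-2PM}n^{-3}.\tag{5}$$
Fix such a pair, and define
$$W_J=\sum_{j\in I}(\beta_j^J)^2,\qquad Z_J=\sum_{j\in I}\beta^J_jy_J(x_j)-\frac{W_J}2,\qquad \Lambda=\frac{2PM}K+7m\ln n .$$

*Step 1: $Z_J<\Lambda$ for most $J$.* Call a set $\mathcal J$ of $K$ elements of $[w]^m$ *free* if its members take $K$ distinct values in some coordinate. In that case, under the null law, the signs $y_J(x_j)$ for $J\in\mathcal J$ are independent and uniform. The drifts are predictable, so Lemma 3.2 gives $\mathbb E_0\exp(\sum_{J\in\mathcal J}Z_J)\le1$.

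There are at most $w^{mK}$ free sets. By Markov's inequality and (5), the bridge probability that some free set has $Z_J\ge\Lambda$ for all its members is at most
$$w^{mK}\,2^{2PM}\,n^3\exp(-K\Lambda)\le n^{-3}.$$
Outside this event, the set $\{J:Z_J\ge\Lambda\}$ takes fewer than $K$ values in each coordinate. A uniform $J$ then belongs to it with probability at most $(K/w)^m\le n^{-3}$.

*Step 2: $W_J$ is small.* Under the bridge, $y_J(x_j)$ has conditional mean $\beta^J_j$. Apply Lemma 3.2 with $a_j=-\beta_j^J/2$. Except with probability $n^{-3}$,
$$\sum_{j\in I}\beta^J_j\bigl(y_J(x_j)-\beta_j^J\bigr)\ge-\frac{W_J}4-6\ln n .$$
Equivalently, $Z_J\ge W_J/4-6\ln n$. Combining this with $Z_J<\Lambda$ and (4) gives
$$\alpha^2W_J\le\alpha^2(4\Lambda+24\ln n)\le8\alpha^2\Bigl(\frac{PM}K+7m\ln n\Bigr)\le\frac h{6\ln n}.\tag{6}$$

*Step 3: the score is small.* Fix $J$, and reveal the pairs $(x_j,e_j)$ for $j\in I$ in order, with $x$ following the bridge. Then $e_j$ has conditional mean $\alpha\beta^J_j$. Write
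$$S_I=\alpha^2W_J+N,\qquad N=\sum_{j\in I}\alpha\beta_j^J(e_j-\alpha\beta^J_j).$$
Apply Lemma 3.2 with $a_j=\pm(6\ln n)\,\alpha\beta_j^J$. The probability that (6) holds and $|N|>h$ is at most
$$2\exp(-6h\ln n+3h\ln n)\le2n^{-3}.$$
If (6) holds and $|N|\le h$, then $|S_I|\le2h$.

The exceptional probabilities sum to $6n^{-3}$. □

*4.2.3 Removing runs with large scores.* Let $\psi(u)=\max(0,1-|u|)$, and define
$$\varphi(u)=2\psi\Bigl(\frac u{4h}\Bigr)-\psi\Bigl(\frac u{2h}\Bigr).$$
The function $\varphi$ takes values in $[0,1]$, equals $1$ on $[-2h,2h]$, and vanishes outside $[-4h,4h]$. Since $\psi$ is the characteristic function of the Fejér probability density,
$$\varphi(u)=\int\exp(\mathrm i\omega u)\,d\lambda(\omega)\tag{7}$$
for a signed measure $\lambda$ of total variation at most $3$.

A *dyadic interval* is a set $(k2^l,(k+1)2^l]\subseteq[n]$ with integers $k,l\ge0$. There are fewer than $2n$ of them. For fixed $J$, put
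$$G_J(e)=\mathbb E_{x\mid e}\Bigl[\mathbf 1\{\text{the algorithm accepts }x\}\prod_{I\text{ dyadic}}\varphi(S_I)\Bigr].$$

**Lemma 4.8.** *For every $J$, the function $G_J$ has cut cost at most $n^{2+12h}$.*

PROOF. The cut $i=n$ is immediate because $0\le G_J\le1$. Fix $i<n$, and put $L=\log n$.

Call a dyadic interval *crossing* if it contains both $i$ and $i+1$. The crossing intervals form a chain of length at most $L$. The maximal non-crossing dyadic intervals partition $[n]$ into at most $L+1$ *pieces*, each lying on one side of the cut. Every non-crossing dyadic interval lies in a piece, and every crossing interval is a union of pieces.

Let $\mathbf v$ range over the assignments of tuples to the endpoints of the pieces for which $(\mathbf v_0,\mathbf v_n)$ is consistent and the last component of $\mathbf v_n$ is accepting. Since each input has a unique run,
$$\mathbf 1\{\text{the algorithm accepts }x\}=\sum_{\mathbf v}\ \prod_{\text{pieces }(a,b]}\mathbf 1\{F_{(a,b]}(\mathbf v_a,x)=\mathbf v_b\}.\tag{8}$$

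Fix $\mathbf v$, and consider the inputs on which its summand equals one. On these inputs, the tuples $V_j$ within a piece are determined by $\mathbf v$ and the inputs in that piece. So the score of a non-crossing interval depends only on $\mathbf v$ and on the pairs $(x_j,e_j)$ in its piece.

For a crossing interval $(a,b]$, the tuple $V_b$ is specified by $\mathbf v$. Its score is thus a function of the pairs with $j\le i$ plus a function of the pairs with $j>i$. Apply (7) to each crossing interval. For each vector $\omega$ of frequencies, the resulting integrand factors across the cut. The $x_j$ are independent given $e$, so its expectation also factors, as
$$A_{\mathbf v,\omega}(e_1,\dots,e_i)\,B_{\mathbf v,\omega}(e_{i+1},\dots,e_n).$$

To bound these two functions, replace the complex exponentials by one, and replace every factor $\varphi(S_I)$ by one unless $I$ is a piece. For the pieces, use $\varphi(u)\le\exp(4h-u)$ and Lemma 4.6. This gives
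$$\|A_{\mathbf v,\omega}\|_\infty\|B_{\mathbf v,\omega}\|_\infty\le\exp\bigl(4h(L+1)\bigr)\prod_{\text{pieces }(a,b]}\pi_{(a,b]}(\mathbf v_a,\mathbf v_b).$$
By (8), the sum of the last product over $\mathbf v$ is the null acceptance probability, which is at most one. The measure on the frequencies has total variation at most $3^L$. The cost of the cut is therefore at most $3^L\exp(8hL)\le n^{2+12h}$. □

PROOF OF THEOREM 4.5. Let $e$ be a $\rho$-noisy copy of $s$, let $e'$ be uniform, and let $J$ be uniform and independent of both. Since $0\le\varphi\le1$, the planted acceptance probability is at least $\mathbb E\,G_J(e)$.

We have $\rho^\kappa=n^{-17h}$ and $h\ge1$. Lemmas 3.4 and 4.8 therefore give
$$\mathbb E\,G_J(e)\ge\mathbb E\,G_J(e')-n^{3-5h}\ge\mathbb E\,G_J(e')-n^{-2}.$$
Lemma 4.7 and a union bound over the dyadic intervals give
$$\mathbb E\,G_J(e')\ge\Pr\nolimits_0(\text{accept})-12n^{-2}.$$
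So the planted acceptance probability is at least the null one minus $13n^{-2}\le1/n$. Exchanging acceptance and rejection gives the reverse inequality. □

### 4.3 Proof of Theorem 4.1

*4.3.1 Parameters.* Put $\zeta=\eta/10$ and $\gamma=\zeta^2/(28C)$. All implicit constants, and the meaning of "large $z$", depend only on $\eta$ and $C$.

Let $\bar n$ be the least power of two that is at least $\max(n+2,\,13z^{4C})$, and put $\nu=\log\bar n/\log z$. For large $z$, we have $\nu\le5C$ under (a) and $\nu\le5C+\gamma\log(1/\varepsilon)$ under (b). We distinguish two cases.

- *Case 1: $c\ge z^{\eta/2}$.* Put $R=1$ and $\rho=1/2$.
- *Case 2: $c<z^{\eta/2}$.* Then (a) holds. Put $R=\lceil17\nu/\zeta\rceil$ and $\rho=z^{-\zeta}$.

Let $Q$ be the power of two in $[2z^\zeta,4z^\zeta)$, and set
$$m=\Bigl\lceil\frac{3\nu}\zeta\Bigr\rceil,\quad w=\Bigl\lfloor\frac z{2m}\Bigr\rfloor,\quad K=\lfloor wz^{-\zeta}\rfloor,\quad r=\Bigl\lceil\frac{4R\nu}\zeta\Bigr\rceil,\quad t=\max\Bigl(1,\Bigl\lfloor\frac c{2rQ}\Bigr\rfloor\Bigr).$$
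Choose a rational $\theta$ between $6\cdot4^{r+m}\varepsilon$ and $8\cdot4^{r+m}\varepsilon$.

These choices give $(K/w)^m\le\bar n^{-3}$ and $(2/Q)^r\le\bar n^{-4R}$. Moreover, $m\le r=O(\log z)$ and $\log\bar n=O(\log^2z)$. In Case 2, $r=O(1)$. For large $z$ we have $1\le K\le w\le\bar n$.

*The construction fits.* For large $c_0$ and $z$, we have $c\ge2r$ and $rQ\le z/2$ in both cases. Hence $rt+m\le c$ and $rtQ+mw\le z$.

*The bias is small.* We claim that
$$\theta\le z^\zeta\varepsilon\qquad\text{and}\qquad\theta\le\rho.\tag{9}$$
In Case 1, $r+m\le7\nu/\zeta+2$, so
$$\theta/\varepsilon=O(\varepsilon^{-14\gamma/\zeta})=O(\varepsilon^{-\zeta/(2C)}).$$
This is both $O(z^{\zeta/2})$ and $O(\varepsilon^{-1/2})$, which gives (9) for large $z$ and small $\varepsilon_0$.

In Case 2, $\theta=O(\varepsilon)$, which gives the first inequality. By (2) and $M\ge z$, we have $\varepsilon^2<cz^{-\eta}<z^{-5\zeta}$, which gives the second.

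*The independence is large.* Put $\kappa=R\lceil t/Q\rceil$, and define $h$ as in (4) with $\bar n$ in place of $n$. We have
$$\lceil t/Q\rceil\ge\max\Bigl(1,\frac c{64\,r\,z^{2\zeta}}\Bigr).$$
In Case 1, $h=\lceil t/Q\rceil/(17\log\bar n)$ and $c\ge z^{5\zeta}$. In Case 2, $h=\kappa\zeta/(17\nu)\ge\lceil t/Q\rceil$. In both cases, $h\ge\max(1,cz^{-3\zeta})$ for large $z$.

*The memory condition holds.* For large $z$, we have $\rho\ge z^{-\zeta}$, so (9) gives
$$\frac{h\rho^2}{48\,\theta^2\ln\bar n}\ge\frac{c\,z^{-7\zeta}}{48\,\varepsilon^2\ln\bar n}\ge\frac{c\,z^{-8\zeta}}{\varepsilon^2}.$$
On the other hand, $K=\Omega(z^{1-\zeta}/\log z)$ and $PM\ge z$. So for large $z$, (2) gives
$$\frac{P(M+2)}K+7m\ln\bar n\le\frac{PM}{z^{1-2\zeta}}<\frac{c\,z^{-8\zeta}}{\varepsilon^2}.$$
Thus Thm. 4.5 applies to $(\bar n,P,M+2)$-algorithms.

*4.3.2 From distinguishing to mining.* Draw $\sigma$ and $J$ independently and uniformly. In a sample of $\bar n$ transactions, the vectors $U_1,\dots,U_{\bar n}$ are independent of $(\sigma,J)$. They have the same law for $\mathcal D_{\sigma,J}$ and $\mathcal D_0$.

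Condition on these vectors and build them into the algorithm. By (3), the remaining input has the planted law for $\mathcal D_{\sigma,J}$, with $s_j=(-1)^{\langle\sigma,U_j\rangle}$, and the null law for $\mathcal D_0$. By Lemma 4.4 and Thm. 4.5, the outputs of any $(\bar n,P,M+2)$-algorithm in the two experiments are within total variation distance $3/\bar n$.

Now run the given algorithm on the first $n$ transactions, ignoring the others. In the last pass, once its output $Y$ is determined, evaluate $\tau\mathbf 1_Y$ on transactions $n+1$ and $n+2$, and output the product of the two values. This takes two extra bits.

For $\mathcal D_0$, the product has mean zero. For $\mathcal D_{\sigma,J}$, by (1), its conditional mean given $\sigma$, $J$ and $Y$ is $4\,\mathsf q^{(1)}_{\mathcal D_{\sigma,J}}(Y)^2$. The product lies in $[-1,1]$, so
$$4\,\mathbb E\bigl[\mathsf q^{(1)}_{\mathcal D_{\sigma,J}}(Y)^2\bigr]\le6/\bar n .$$
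By Markov's inequality,
$$\Pr\bigl(\mathsf q^{(1)}_{\mathcal D_{\sigma,J}}(Y)\ge z^{-2C}/2\bigr)\le6z^{4C}/\bar n\le6/13 .$$
Some fixed $(\sigma,J)$ satisfies the same bound, which proves property 2. Lemma 4.3 and the choice of $\theta$ give $\mu(\mathcal D_{\sigma,J})=1/2$ and property 1. □

### 4.4 Proof of Corollary 4.2

Suppose that (2) holds. Apply Thm. 4.1 to the algorithm, run on independent draws, and let $\mathcal D$ and $Y^*$ be as in the theorem. For each task we show that $\mathsf q^{(1)}_{\mathcal D}(Y)\ge\varepsilon^2/2$ with probability above $1/2$. Since $\varepsilon\ge z^{-C}$, this contradicts property 2.

On any dataset,
$$\mathsf q^{(p)}(Y)\ge\varepsilon\quad\Longrightarrow\quad\mathsf q^{(1)}(Y)\ge\varepsilon^2.\tag{10}$$
For $p\ge1$ this holds because a positive quality is nonincreasing in $p$. For $p=1/2$, the hypothesis forces $\sqrt{\mathsf g(Y)}\ge\varepsilon$, and $\mathsf q^{(1)}=\sqrt{\mathsf g}\,\mathsf q^{(1/2)}$.

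*Task 1.* An $\varepsilon$-optimal subgroup has $p$-quality at least $2\varepsilon$, so (10) applies.

*Task 2.* Let $\mathcal S$ be the bag of the $n$ draws. Given $\mathcal S$, their order is uniformly random. So the output is $\varepsilon$-optimal for $\mathcal S$ with probability at least $2/3$.

We have $|\mathcal L|\le3^z$ and $n\ge100z/\varepsilon^4$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ the averages of $T$, $\mathbf 1_{Y'}$ and $T\mathbf 1_{Y'}$ on $\mathcal S$ are within $\varepsilon^2/8$ of their averages on $\mathcal D$, for all $Y'\in\mathcal L$. In that case every $1$-quality and every $2$-quality differs by at most $\varepsilon^2/2$ between $\mathcal S$ and $\mathcal D$.

When both events occur, $\mathsf q^{(p)}_{\mathcal S}(Y^*)\ge\mathsf q^{(2)}_{\mathcal S}(Y^*)\ge2\varepsilon$, and hence $\mathsf q^{(p)}_{\mathcal S}(Y)\ge\varepsilon$. Applying (10) on $\mathcal S$ gives $\mathsf q^{(1)}_{\mathcal D}(Y)\ge\varepsilon^2/2$. This happens with probability at least $2/3-0.1>1/2$.

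*Task 3.* Let $Y$ be the set on which the classifier predicts $1$. By (1), success implies $\mathsf q^{(1)}_{\mathcal D}(Y)\ge3\varepsilon-\varepsilon/2$. □

### 4.5 The role of the hypotheses

Additional transactions do save some memory.

**Lemma 4.9.** *Let $p=1$, $z\geq 2$, and let $b$ be an integer with $1\le b\le z/c$. In the sampling setting, one pass over $O(3^cb^c\,c\log z/\varepsilon^2)$ transactions and $O(z+zc\log z/(b\varepsilon^2))$ bits suffice to find an $\varepsilon$-optimal subgroup with probability at least $2/3$.*

PROOF. Split the attributes into $cb$ parts of size at most $2z/(cb)$. Every subgroup uses attributes from some union of $c$ parts, and there are $\binom{cb}{c}\le(3b)^c$ such unions.

For each union in turn, store the target and the at most $2z/b$ relevant attributes of $O(c\log z/\varepsilon^2)$ fresh transactions. Estimate the $1$-qualities of the subgroups on that union, and retain only the best subgroup and estimate seen so far. There are $z^{O(c)}$ estimates in total. By Hoeffding's inequality, all are accurate to $\varepsilon/2$ with probability at least $2/3$. □

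For fixed $c$ and $\varepsilon$, polynomially many transactions thus save a polynomial factor of memory. The factor $z^{-\eta}$ in Cor. 4.2 therefore cannot be removed for constant $c$, and $c_0$ must depend on $\eta$ and $C$.

## 5 CONCLUSIONS

We showed that the sample stored by MiSoSouP is close to the least memory with which a near-best conjunction can be found from polynomially many random transactions in a few passes. The result assumes many attributes, an error that is small but at least inverse-polynomial, and conjunctions of at least a large constant length. The three factors in the size of the sample are then all needed at once: the width $z$ of a transaction, the length $c$ of a description, and $\varepsilon^{-2}$. The bounds are worst-case, and structured datasets may allow much smaller memory.

Two questions remain. We do not know whether $P$ passes can actually reduce the memory by a factor close to $P$. We also do not know whether, for $c=z$ and constant $\varepsilon$, nearly quadratic memory remains necessary with as many as $2^{z^{\Omega(1)}}$ transactions.
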